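# Graph-Cover-based Separation of Double-Edge Factor Graphs from Standard Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition function of a standard factor graph (S-FG) is a sum of nonnegative terms. That of a double-edge factor graph (DE-FG) is also nonnegative, but its terms are complex. We ask whether finite graph covers can tell the two classes apart. Given a DE-FG, is there an S-FG on the same graph, with alphabets of any size, that has the same partition function on every cover?

The answer is yes under the condition of the graph-cover theorem of Huang and Vontobel, and under a weaker node-by-node condition. It is also yes for DE-FGs with positive-definite Choi matrices on connected graphs with at most one cycle.

On every connected graph with at least two independent cycles, the answer is no for a nonempty open set of positive-definite DE-FGs. It remains no if a factor $e^{\delta K}$ is tolerated on $K$-covers, for a small constant $\delta>0$. Matching only the covers of degree at most $K$ requires an alphabet of size at least linear in $K$. No complexity assumption is used.

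The proof rests on the Bethe partition function defined through covers. Normalized per sheet, it never decreases when an S-FG is lifted to a cover. We construct DE-FGs for which it decreases on any prescribed connected cover that has degree at least two and no nontrivial deck transformation.

## I. Introduction

Double-edge factor graphs (DE-FGs) were introduced by Cao and Vontobel [2] to represent quantities in quantum information processing. They include the norm networks of projected entangled pair states (PEPS) [3], [5]. Their local functions are complex valued, so their partition functions involve cancellations. This sign problem is the main difference between DE-FGs and standard factor graphs (S-FGs).

Finite graph covers turn one factor graph into an infinite family with the same local functions. They have been used for both classes:

- Vontobel [4] showed that the Bethe partition function of an S-FG is the growth rate of the average partition function of its covers.
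- Huang and Vontobel [1] conjectured that, for a DE-FG, this growth rate is the largest Bethe value of a fixed point of the sum-product algorithm (SPA). They proved this when the corrections left by their loop-calculus transform (LCT) are small. They also asked for a primal Bethe free energy function for DE-FGs.

The starting point of [1] is that the sign problem blocks the method of types. Signs, however, depend on the representation, and a change of variables can remove them. We therefore ask:

*Do the covers of a DE-FG behave in any way that the covers of an S-FG cannot?*

We place no restriction on the alphabets of the S-FG, and we do not require it to arise from the DE-FG by any transform. A negative result thus needs a law that is obeyed by all S-FGs. The following example indicates which law we use.

**Example 1.** Let $y_1,y_2,y_3$ be the averages of three groups of $K$ independent variables, each uniform on $[-1,1]$. Let $\Phi$ be a polynomial with $\Phi(y,y,y)=0$, so that it has no effect unless the groups differ. If $\Phi$ is real, the law of large numbers gives
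$$\mathbb E\,e^{K\Phi(y_1,y_2,y_3)}\ge e^{-o(K)}.$$
Distinguishing the groups cannot lower the growth rate. For $\Phi=\mathrm i\pi(y_1-y_2)/2$, on the other hand, the expectation equals $(2/\pi)^{2K}$.

We want the groups to be the sheets of a cover. All sheets carry the same local functions, so a linear term that treats them differently is not available. Section V obtains the same effect from a polynomial that vanishes to second order where the groups agree. □

### A. Main Contributions

We call a DE-FG positive definite (PD) if all its Choi matrices are PD. These are the norm networks of injective PEPS.

1. **Removable sign problems.** Every DE-FG satisfying the condition of [1] has the same partition functions on all covers as an S-FG. It suffices that each per-node relative loop weight be at most one (Theorem 7). The same conclusion holds for PD DE-FGs on connected graphs with at most one cycle (Proposition 9).

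2. **A cover inequality and its violation.** For S-FGs, the cover-based Bethe partition function per sheet cannot decrease under a lift (Proposition 11). Given any connected cover of degree at least two with no nontrivial deck transformation, it does decrease for an open set of PD DE-FGs (Theorem 13).

3. **Separation.** On every connected graph with at least two independent cycles, an open set of PD DE-FGs cannot be matched by any S-FG, even within a factor $e^{\delta K}$ on $K$-covers, for some $\delta>0$ (Theorem 22). No finite list of covers could show this (Proposition 10).

As a consequence, no minimization of a local free energy function gives the cover growth rate of all PD DE-FGs (Corollary 23).

**Comparison with related work:** The closest result concerns a single cycle. Wolf and Pérez-García [8] used the Boyle–Handelman theorem [7] to show that quantum channels with PD Choi matrix have the same nonzero spectra as positive stochastic matrices. They also gave a channel with singular Choi matrix whose nonzero spectrum is not that of any nonnegative matrix. That obstruction disappears under an arbitrarily small PD perturbation. Proposition 9 is essentially their result, and Theorem 22 shows that it fails as soon as there is a second cycle.

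Chen, Jiang, Hangleiter, and Schuch [6] rewrite the norms of certain random PEPS as positive tensor networks. They expect, on complexity grounds, that this is impossible in general. Hardness results for injective PEPS are proved in [9]. The sign problem of random PEPS under blocking and changes of bond bases is studied in [10]. Intrinsic sign problems have also been derived for Hamiltonians in certain topological phases [11], [12]. We know of no earlier unconditional separation that is stable under perturbation, allows arbitrary classical alphabets, and tolerates exponentially large errors.

Our construction combines three known tools: contour deformation [13], a lower bound for polynomials on an arc in the manner of Borwein and Erdélyi [14], and Maurey's concentration inequality for permutations [15].

### B. Basic Notations and Definitions

We write $[K]\triangleq\{1,\dots,K\}$, and $\mathcal S_K$ for the permutations of $[K]$. For a statement $P$, the bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. The imaginary unit is $\mathrm i$. The relation $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite (PSD), and $\mathbf A\prec\mathbf B$ means that it is PD.

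Graphs are finite and may have parallel edges, but have no self-loops or isolated nodes. A connected graph $\mathsf G=(\mathcal F,\mathcal E)$ has $r\triangleq|\mathcal E|-|\mathcal F|+1$ independent cycles. As in [1], we work with normal factor graphs (NFGs), in which variables sit on edges.

Section II reviews NFGs and covers. Section III treats the cases in which the sign problem can be removed. Section IV proves the cover inequality, and Section V constructs DE-NFGs that violate it. Section VI presents the separation theorem. Section VII lists open problems. The longer proofs are in the appendices.

## II. Normal Factor Graphs and Finite Graph Covers

**Definition 2.** An NFG $\mathsf N$ on $\mathsf G=(\mathcal F,\mathcal E)$ has a variable with a finite alphabet on every edge. Every node $f$ has a complex-valued local function, also written $f$, of the variables on the set $\partial f$ of incident edges. The partition function $Z(\mathsf N)$ is the sum, over all configurations, of the product of the local functions.

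1. An *S-NFG* is an NFG whose local functions are nonnegative.
2. A *DE-NFG* is an NFG in which edge $e$ carries a pair $\tilde x_e=(x_e,x_e')\in\mathcal X_e^2$ and every Choi matrix $\mathbf C_f\triangleq\big(f(\mathbf x_{\partial f},\mathbf x'_{\partial f})\big)$ is PSD. These are the strict-sense DE-NFGs of [1].
3. A DE-NFG is *PD* if every $\mathbf C_f$ is PD.

For fixed alphabets, open sets of DE-NFGs refer to the real vector space of tuples of Hermitian matrices. We write $\mathsf N+\eta\mathbf I$ for the result of adding $\eta\mathbf I$ to every Choi matrix. We write $\mathsf S+\eta$ for the result of adding $\eta$ to every value of every local function. The S-NFG $|\mathsf N|$ has the local functions $|f|$. △

**Definition 3.** A $K$-cover $\tilde{\mathsf G}$ of $\mathsf G$ has the nodes $(f,v)$, $v\in[K]$. It is specified by one permutation $\sigma_e\in\mathcal S_K$ for each edge $e=(f,f')$, whose lifts join $(f,v)$ to $(f',\sigma_e(v))$. The NFG $\mathsf N[\tilde{\mathsf G}]$ inherits its alphabets and local functions from $\mathsf N$. Let $A_K(\mathsf N)$ be the mean of $Z(\mathsf N[\tilde{\mathsf G}])$ over independent uniform permutations. For S-NFGs and DE-NFGs, define
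$$Z_{\mathrm B,K}(\mathsf N)\triangleq A_K(\mathsf N)^{1/K},\qquad Z_{\mathrm B,\infty}(\mathsf N)\triangleq\limsup_{K\to\infty}Z_{\mathrm B,K}(\mathsf N).$$
△

If $\mathsf G$ is connected, the closed walks at a base node form, up to backtracking, a free group $\Pi(\mathsf G)$ of rank $r$. Lifting walks to a $K$-cover gives an action of $\Pi(\mathsf G)$ on $[K]$, called the *monodromy*. It determines the cover up to isomorphism, and every action occurs. The cover is connected exactly when the action is transitive.

**Lemma 4.** If two DE-NFGs with the same graph and alphabets satisfy $\mathbf C_f\preceq\mathbf C'_f$ for all $f$, then $Z(\mathsf N[\tilde{\mathsf G}])\le Z(\mathsf N'[\tilde{\mathsf G}])$ for every cover. If $\mathsf N$ is PD, then $Z(\mathsf N[\tilde{\mathsf G}])>0$.

*Proof.* The partition function is linear in the Choi matrix at each node. It is nonnegative when all of them are PSD [1, Appendix A], and positive when all of them are identity matrices. ∎

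By [1, Section VI], $A_K(\mathsf N)$ is obtained by taking $K$ copies of every local function and joining them, along each edge $e$, by the function
$$P_e(\mathbf x,\mathbf y)=\begin{cases}1/|\mathcal T_{t}|&\text{if $\mathbf x$ and $\mathbf y$ both have type $t$,}\\0&\text{otherwise.}\end{cases}\tag{1}$$
Here $\mathcal T_t$ is the set of length-$K$ sequences of type $t$.

For an S-NFG, the local marginal polytope consists of probability mass functions $\beta_f$ and $\beta_e$ such that $\beta_e$ is the marginal of $\beta_f$ whenever $e\in\partial f$. The Bethe free energy function [19] is
$$F_{\mathrm B}(\beta)\triangleq\sum_f\sum_{\mathbf x}\beta_f(\mathbf x)\log\frac{\beta_f(\mathbf x)}{f(\mathbf x)}-\sum_e\sum_x\beta_e(x)\log\beta_e(x).$$

**Theorem 5** ([4])**.** For every S-NFG $\mathsf S$, it holds that $Z_{\mathrm B,\infty}(\mathsf S)=\exp(-\min F_{\mathrm B})$. □

The theorem comes from (1) and Stirling's formula, which give
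$$A_K(\mathsf S)=\sum_{\beta:\ K\beta\text{ integral}}e^{-KF_{\mathrm B}(\beta)+O(\log K)}$$
with a uniform error term. It does not require $Z(\mathsf S)>0$. We use two consequences.

- If all local functions are positive, then $Z_{\mathrm B,K}(\mathsf S)$ converges. Indeed, take a rational near-minimizer with denominator $q$. Use it for $q\lfloor K/q\rfloor$ copies, and use one fixed configuration for the remaining copies.
- As $\eta\downarrow0$, the functions $-F_{\mathrm B}$ of $\mathsf S+\eta$ are continuous on a compact set and decrease pointwise to that of $\mathsf S$. Their maxima therefore converge, so
$$\lim_{\eta\downarrow0}Z_{\mathrm B,\infty}(\mathsf S+\eta)=Z_{\mathrm B,\infty}(\mathsf S).\tag{2}$$

**Definition 6.** Two NFGs on the same graph are *cover-equivalent* if their partition functions agree on every finite cover. An S-NFG $\mathsf S$ *$\delta$-simulates* a DE-NFG $\mathsf N$ *up to degree $K$* if
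$$e^{-\delta L}\,Z(\mathsf N[\tilde{\mathsf G}])\le Z(\mathsf S[\tilde{\mathsf G}])\le e^{\delta L}\,Z(\mathsf N[\tilde{\mathsf G}])$$
for every $L\le K$ and every $L$-cover $\tilde{\mathsf G}$. △

## III. DE-NFGs with a Removable Sign Problem

Let $\boldsymbol\mu$ be an SPA fixed point of a DE-NFG $\mathsf N$ whose node and edge normalizations $Z_f(\boldsymbol\mu)$ and $Z_e(\boldsymbol\mu)$ are positive. Its Bethe value is $Z_{\mathrm{B,SPA}}(\mathsf N,\boldsymbol\mu)=\prod_fZ_f/\prod_eZ_e$. The LCT [1, Section V-B] produces a cover-equivalent NFG with the same alphabets. Its local functions $\mathring f$ have the following properties, where $\tilde0=(0,0)$.

- Their Choi matrices are Hermitian.
- It holds that $\mathring f(\tilde{\mathbf 0})>0$ and $\prod_f\mathring f(\tilde{\mathbf 0})=Z_{\mathrm{B,SPA}}(\mathsf N,\boldsymbol\mu)$.
- The function $\mathring f$ vanishes when exactly one of its arguments differs from $\tilde0$.

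The per-node relative loop weight is
$$L_f\triangleq\sum_{\tilde{\mathbf x}\ne\tilde{\mathbf 0}}|\mathring f(\tilde{\mathbf x})|\big/\mathring f(\tilde{\mathbf 0}).$$

**Theorem 7.** If $L_f\le1$ for every $f$, then $\mathsf N$ is cover-equivalent to an S-NFG, and
$$Z_{\mathrm B,\infty}(\mathsf N)=Z_{\mathrm{B,SPA}}(\mathsf N,\boldsymbol\mu).$$
If $L_f<1$ for every $f$, the limit superior is a limit.

*Proof.* See Appendix A. ∎

**Remark 8.** The graph-cover theorem of [1] assumes $\prod_f(1+L_f)<3/2$ at the fixed point of largest Bethe value. This forces $L_f<1/2$ for every $f$. Theorem 7 therefore contains that result, and its condition does not tighten as the graph grows. It also shows that all DE-NFGs treated there are S-NFGs in another representation. △

**Proposition 9.** Every PD DE-NFG on a connected graph with at most one cycle is cover-equivalent to an S-NFG.

**Proposition 10.** For every PD DE-NFG on a connected graph and every $K$, some S-NFG has the same partition function on all covers of degree at most $K$.

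*Proof of Propositions 9 and 10.* See Appendix B. ∎

## IV. A Cover Inequality for S-NFGs

By Proposition 10, a separation must involve covers of unbounded degree. We compare the covers of $\mathsf G$ with the covers of one fixed cover $\hat{\mathsf G}$.

**Proposition 11.** Let $\mathsf S$ be an S-NFG on $\mathsf G$ with alphabet sizes $q_e$, and let $\hat{\mathsf G}$ be an $M$-cover. For every $K$,
$$A_K(\mathsf S[\hat{\mathsf G}])\ge T_K^{\,1-M}A_K(\mathsf S)^M,\qquad T_K\triangleq\prod_e\binom{K+q_e-1}{K}.\tag{3}$$
In particular,
$$Z_{\mathrm B,\infty}(\mathsf S[\hat{\mathsf G}])\ge Z_{\mathrm B,\infty}(\mathsf S)^M.\tag{4}$$

*Proof.* By (1), we have $A_K(\mathsf S)=\sum_{\mathbf t}W(\mathbf t)$, where $\mathbf t$ ranges over the $T_K$ assignments of a type to each edge. The term $W(\mathbf t)\ge0$ is a product of one factor per node and one per edge, each depending only on the adjacent types. Hence
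$$A_K(\mathsf S[\hat{\mathsf G}])\overset{(a)}{\ge}\sum_{\mathbf t}W(\mathbf t)^M\overset{(b)}{\ge}T_K^{\,1-M}\Big(\sum_{\mathbf t}W(\mathbf t)\Big)^M.$$
Step $(a)$ keeps only the terms in which all lifts of an edge have the same type. Step $(b)$ is Hölder's inequality. Finally, $T_K$ is polynomial in $K$, which gives (4). ∎

Inequality (4) is well known, since beliefs can be lifted to covers. It holds for all alphabets, so it can play the role that a Bell inequality plays for hidden-variable models.

## V. DE-NFGs That Violate the Cover Inequality

**Definition 12.** A connected $M$-cover is *rigid* if $M\ge2$ and it has no deck transformation other than the identity. Equivalently, $M\ge2$ and only the identity of $\mathcal S_M$ commutes with the monodromy group. △

A connected graph has a rigid cover exactly when $r\ge2$. If $r\le1$, all connected covers are cyclic. If $r\ge2$, a surjection $\Pi(\mathsf G)\to\mathcal S_3$ gives a rigid $3$-cover.

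**Theorem 13.**

1. Let $\hat{\mathsf G}$ be a rigid $M$-cover of a connected graph $\mathsf G$. There are an integer $k$, constants $0<\hat\alpha<\alpha^M$, and a nonempty open set $\mathcal U$ of PD DE-NFGs on $\mathsf G$ such that every $\mathsf N\in\mathcal U$ satisfies
$$\liminf_{K\to\infty,\ k\mid K}Z_{\mathrm B,K}(\mathsf N)\ge\alpha,\qquad Z_{\mathrm B,\infty}(\mathsf N[\hat{\mathsf G}])\le\hat\alpha.$$
2. For every $\epsilon>0$, there are a PD DE-NFG $\mathsf N$ with two nodes and all $\mathcal X_e=\{0,1\}$, and a connected $3$-cover $\hat{\mathsf N}$ of it, such that $Z_{\mathrm B,\infty}(\hat{\mathsf N})<\epsilon\,Z_{\mathrm B,\infty}(\mathsf N)^3$.

The rest of this section proves the theorem. We first build an example with two nodes and many parallel edges. We then move it to $\mathsf G$ and make it PD.

### A. A DE-NFG with Two Nodes

Let $\Gamma\subseteq\mathcal S_M$ be the monodromy group of a rigid cover. For $j\ne1$, the stabilizers of $1$ and $j$ in $\Gamma$ are different. Otherwise $\gamma(1)\mapsto\gamma(j)$ would define a nontrivial permutation that commutes with $\Gamma$. The stabilizers have equal size, so we can choose $\gamma_1\triangleq\mathrm{id}$ and $\gamma_2,\dots,\gamma_M\in\Gamma$ with
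$$\gamma_j(j)=j,\qquad\gamma_j(1)\ne1,\qquad 2\le j\le M.\tag{5}$$
For $M=3$, these are $\gamma_2=(1\,3)$ and $\gamma_3=(1\,2)$.

**Lemma 14.** For every $\tau>0$, there is a polynomial $\Phi$ on $\mathbb C^M$ with $\Phi(y,\dots,y)=0$ such that
$$\operatorname{Re}\sum_{m=1}^M\Phi\big(y_{\gamma_1(m)},\dots,y_{\gamma_M(m)}\big)\le1-\tau\operatorname{Im}y_1\tag{6}$$
whenever $|y_1|\le1$, $\operatorname{Im}y_1\ge0$, and $y_2,\dots,y_M\in[-1,1]$.

*Proof.* Let $\Delta\triangleq\{\xi:|\xi|\le2,\ \operatorname{Im}\xi\ge0\}$. The principal root $p_*(\xi)\triangleq(-\mathrm i\xi)^{1/(M-1)}$ is continuous on $\Delta$, holomorphic inside, and zero at $0$. By Mergelyan's theorem, it is a uniform limit on $\Delta$ of polynomials $p$ with $p(0)=0$. For such a $p$, define
$$\Phi(y_1,\dots,y_M)\triangleq-\tau\prod_{j=2}^Mp(y_1-y_j).$$
This vanishes on the diagonal. For $m\ne1$, the $m$-th summand in (6) contains the factor $p(y_m-y_{\gamma_m(m)})=0$. The sum therefore equals $-\tau\prod_jp(\xi_j)$, where $\xi_j\triangleq y_1-y_{\gamma_j(1)}$. By (5), every $\xi_j$ lies in $\Delta$ and has imaginary part $t\triangleq\operatorname{Im}y_1$.

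If $t>0$, write $-\mathrm i\xi_j=te^{\mathrm i\phi_j}/\cos\phi_j$ with $|\phi_j|<\pi/2$. Let $\bar\phi$ be the mean of the $\phi_j$. Since $\log\cos$ is concave,
$$\operatorname{Re}\prod_jp_*(\xi_j)=\frac{t\cos\bar\phi}{\prod_j(\cos\phi_j)^{1/(M-1)}}\ge t.$$
The case $t=0$ follows by continuity. Choosing $p$ close enough to $p_*$ gives (6). ∎

**Definition 15.** Fix $\tau$ and $\Phi$, and let $\ell\geq1$ bound the degree of $\Phi$ in each variable.

1. Let $\Psi$ be the multi-affine polynomial in the variables $z_{j,l}$, $(j,l)\in[M]\times[\ell]$, obtained from $\Phi$ by replacing $y_j^a$ with $z_{j,1}\cdots z_{j,a}$. Let $B\ge1$ bound $|\Psi|$ on the closed unit polydisc. Fix an integer $d\ge120M\ell B^3$.

2. The graph $\mathsf D$ has two nodes $f_1,f_2$ and $n\triangleq dM\ell$ parallel edges $e=(b,j,l)\in[d]\times[M]\times[\ell]$, oriented from $f_2$ to $f_1$. Put $\gamma_e\triangleq\gamma_j$. In the $M$-cover $\hat{\mathsf D}$, the edge $(e,m)$ joins $(f_2,m)$ to $(f_1,\gamma_e(m))$.

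3. For $s\in\mathbb C$ and $\mathbf z=(z_e)_e$, write $\mathbf z_b\triangleq(z_{(b,j,l)})_{j,l}$ and define
$$w_s(\mathbf z)\triangleq\prod_{b=1}^d\Big(1+\frac sd\,\Psi(\mathbf z_b)\Big).$$
This polynomial is multi-affine in $\mathbf z$. Let $\mathbf w_s$ be its coefficient vector, indexed by $\mathbf x\in\{0,1\}^n$. Let $\mathbf u$ be the vector with entries $u(\mathbf x)\triangleq\frac12\int_{-1}^1z^{\sum_ex_e}\,dz$.

4. The DE-NFG $\mathsf N_0$ on $\mathsf D$ has $\mathcal X_e=\{0,1\}$ and, with $s(\phi)\triangleq1+e^{\mathrm i\phi}/B$,
$$\mathbf C_{f_1}\triangleq\mathbf u\mathbf u^{\mathsf H},\qquad\mathbf C_{f_2}\triangleq\frac3{2\pi}\int_0^{2\pi}\mathbf w_{s(\phi)}\mathbf w_{s(\phi)}^{\mathsf H}\,d\phi.$$
△

In each strand, a copy of $f_1$ draws a number from $[-1,1]$, and a copy of $f_2$ evaluates $w_s$ on the numbers it receives. In a random cover of $\mathsf D$, all arguments of $w_s$ are sampled from one population. Since $\Phi$ vanishes on the diagonal, the effect is small.

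**Lemma 16.** For every $K$, it holds that $Z_{\mathrm B,K}(\mathsf N_0)\ge e^{-1}$.

*Proof.* See Appendix C. ∎

A cover of $\hat{\mathsf D}$ has $M$ populations. There we can move the integration path of the first population to the upper half-plane and use (6). The next definition does this with finite alphabets.

**Definition 17.** Choose a finite subset $\mathcal Y_1$ of the upper unit semicircle and finite sets $\mathcal Y_2,\dots,\mathcal Y_M\subset[-1,1]$, each with at least two points. Choose weights $\nu_m:\mathcal Y_m\to\mathbb C$ such that $\nu_2,\dots,\nu_M$ are probability mass functions and
$$\sum_z\nu_m(z)z^a=\frac12\int_{-1}^1z^a\,dz\quad(0\le a\le n),\qquad\sum_z|\nu_1(z)|e^{-\tau\operatorname{Im}z}\le\frac\pi{2\tau}.\tag{7}$$
Appendix D shows that such a choice exists. The NFG $\mathsf R$ on $\hat{\mathsf D}$ is specified as follows.

- The edge $(e,m)$ carries a pair $(z,z')\in\mathcal Y_{\gamma_e(m)}^2$.
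- The local function $h_{1,m}$ at $(f_1,m)$ equals $\nu_m(z)\overline{\nu_m(z')}$ if all its arguments equal one pair $(z,z')$. Otherwise it is zero.
- The local function at $(f_2,m)$ is $h_{2,m}(\mathbf z,\mathbf z')\triangleq\frac3{2\pi}\int_0^{2\pi}w_{s(\phi)}(\mathbf z)\overline{w_{s(\phi)}(\mathbf z')}\,d\phi$. △

For each edge of $\hat{\mathsf D}$, let $\boldsymbol\Lambda$ be the matrix with entries $z^x(\overline{z'})^{x'}$, with rows indexed by $(x,x')\in\{0,1\}^2$ and columns by $(z,z')$. It has full row rank. Viewing local functions as vectors, the definitions and (7) give
$$f_1=\Big(\bigotimes\boldsymbol\Lambda\Big)h_{1,m},\qquad h_{2,m}=\Big(\bigotimes\boldsymbol\Lambda^{\mathsf T}\Big)f_2.\tag{8}$$

**Lemma 18.** It holds that $Z_{\mathrm B,\infty}(|\mathsf R|)\le e^{5M+3}/\tau^2$.

*Proof.* See Appendix D. ∎

### B. Moving the Example to an Arbitrary Graph

**Definition 19.** We use two operations on NFGs.

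1. *Routing.* Place each node of a given NFG at a node of a graph $\mathsf G'$. Lay each of its edges along a walk of positive length between the places of its endpoints. Every step of such a walk puts one copy of the edge's variable on the traversed edge of $\mathsf G'$. An edge of $\mathsf G'$ carries the tuple of its copies, which may be empty. The local function at a node of $\mathsf G'$ is the product of the original functions placed there and of equality indicators for consecutive steps that meet there.

2. *Folding.* Let $\mathsf G'$ be a connected $k$-cover of $\mathsf G$, and consider an NFG on $\mathsf G'$. The folded NFG on $\mathsf G$ gives an edge the disjoint union of the alphabets of its $k$ lifts. We call the part containing the variable its *label*. If the labels at $f$ are the edges around one lift $f'$, the local function takes the value of $f'$. Otherwise it is zero.

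For a DE-NFG, we form the tuples and unions from the single-strand alphabets. Pairs whose strands have different labels get weight zero. △

Both operations map DE-NFGs to DE-NFGs. Routing takes tensor products of PSD matrices, since an equality indicator for paired variables has a PSD Choi matrix of rank one. Folding takes direct sums and adds zero rows and columns.

Now let $\mathsf G$ and $\hat{\mathsf G}$ be as in Theorem 13, so that $r\ge2$. Choose a prime $k\ge n+M!$. Let $\mathsf G'$ be the cyclic $k$-cover defined by a surjection $\Pi(\mathsf G)\to\mathbb Z/k\mathbb Z$. Let $\hat{\mathsf G}'$ be the pullback of $\hat{\mathsf G}$ to $\mathsf G'$. It is an $M$-cover of $\mathsf G'$ and a $k$-cover of $\hat{\mathsf G}$.

The monodromy group of $\hat{\mathsf G}'$ over $\mathsf G'$ is a subgroup of $\Gamma$ whose index divides both $k$ and $M!$. It therefore equals $\Gamma$, and $\hat{\mathsf G}'$ is connected.

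The group $\Pi(\mathsf G')$ has rank $k(r-1)+1>n+M!$. Take a free basis, and select at most $M!$ of its elements whose monodromies generate $\Gamma$. Multiplying any other basis element by a word in the selected ones preserves the basis property and can give it any monodromy in $\Gamma$. Hence there are closed walks $\omega_e$, one for each edge $e$ of $\mathsf D$, that belong to a common free basis and have monodromy $\gamma_e$.

Route $\mathsf N_0$ on $\mathsf G'$ by placing both nodes at the base node and laying $e$ along $\omega_e$. Fold the result onto $\mathsf G$, and call it $\mathsf N_*$. Then $\mathsf N_*[\hat{\mathsf G}]$ is obtained from $\mathsf N_0[\hat{\mathsf D}]$ by routing on $\hat{\mathsf G}'$ along the lifted walks and folding onto $\hat{\mathsf G}$. Let $\mathsf S_*$ be the S-NFG obtained from $|\mathsf R|$ by these same two operations.

**Lemma 20.** It holds that
$$\liminf_{K\to\infty,\ k\mid K}Z_{\mathrm B,K}(\mathsf N_*)\ge k^{1-r}e^{-1/k},\qquad Z_{\mathrm B,\infty}(\mathsf S_*)=k^{M(1-r)}Z_{\mathrm B,\infty}(|\mathsf R|)^{1/k}.$$

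**Lemma 21.** It holds that
$$\lim_{\eta\downarrow0}Z_{\mathrm B,\infty}(\mathsf N_*[\hat{\mathsf G}]+\eta\mathbf I)\le Z_{\mathrm B,\infty}(\mathsf S_*).$$
The same inequality holds with $\mathsf N_0[\hat{\mathsf D}]$ and $|\mathsf R|$ in place of $\mathsf N_*[\hat{\mathsf G}]$ and $\mathsf S_*$.

*Proof of Lemmas 20 and 21.* See Appendix E. ∎

*Proof of Theorem 13.* For Part 1, choose $\tau$ with $e^{5M+3}/\tau^2\le e^{-M}/4$, and carry out the construction above. Put $\alpha\triangleq k^{1-r}e^{-1/k}$ and $\hat\alpha\triangleq2^{-1/k}\alpha^M$. Lemmas 18 and 20 give
$$Z_{\mathrm B,\infty}(\mathsf S_*)\le4^{-1/k}\alpha^M<\hat\alpha.$$
By Lemma 21, there is an $\eta>0$ with $Z_{\mathrm B,\infty}(\mathsf N_*[\hat{\mathsf G}]+\eta\mathbf I)\le\hat\alpha$.

Let $\mathbf C_f^*$ denote the Choi matrices of $\mathsf N_*$. Let $\mathcal U$ consist of the DE-NFGs with $\mathbf C_f^*\prec\mathbf C_f\prec\mathbf C_f^*+\eta\mathbf I$ for all $f$. This set is open and nonempty, and its members are PD. Lemma 4 transfers both bounds to every member.

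For Part 2, take $M=3$. Then $\hat{\mathsf D}$ is connected. By Lemmas 4, 16, 18, and 21, the DE-NFG $\mathsf N_0+\eta\mathbf I$ has the required property when $\tau$ is large and $\eta$ is then chosen small. ∎

## VI. The Separation Theorem

**Theorem 22.** Let $\mathsf G$ be a connected graph with at least two independent cycles. There are constants $\delta,c>0$ and a nonempty open set $\mathcal U$ of PD DE-NFGs on $\mathsf G$ with the following property. For every $\mathsf N\in\mathcal U$ and all sufficiently large $K$, any S-NFG that $\delta$-simulates $\mathsf N$ up to degree $K$ has an alphabet of size at least $cK$.

In particular, no S-NFG $\delta$-simulates $\mathsf N$ up to every degree. Together with Proposition 9, this shows that all PD DE-NFGs on a connected graph are cover-equivalent to S-NFGs if and only if the graph has at most one cycle.

*Proof.* Apply Theorem 13 to a rigid $3$-cover $\hat{\mathsf G}$. Put $\lambda\triangleq\log(\alpha^3/\hat\alpha)>0$ and $\delta\triangleq\lambda/8$. Let $L$ be the largest multiple of $k$ with $3L\le K$. Suppose that $\mathsf S$ $\delta$-simulates $\mathsf N$ up to degree $K$, and let $q$ be its largest alphabet size. For large $K$,
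$$T_L^2\overset{(a)}{\ge}\frac{A_L(\mathsf S)^3}{A_L(\mathsf S[\hat{\mathsf G}])}\overset{(b)}{\ge}e^{-6\delta L}\,\frac{A_L(\mathsf N)^3}{A_L(\mathsf N[\hat{\mathsf G}])}\overset{(c)}{\ge}e^{\lambda L/5}.$$
Step $(a)$ is (3). Step $(b)$ uses that every $L$-cover of $\hat{\mathsf G}$ is a $3L$-cover of $\mathsf G$. Step $(c)$ follows from Theorem 13 and $\lambda-6\delta=\lambda/4$.

If $q\le c'L$, then
$$T_L\le\binom{L+q}{q}^{|\mathcal E|}\le\big(e(1+1/c')\big)^{c'|\mathcal E|L}.$$
For a sufficiently small constant $c'$, this contradicts the preceding bound. Since $L\ge K/4$ for large $K$, we can take $c=c'/4$. ∎

### A. Discussion of Theorem 22

*Generality of the S-NFG.* The alphabets of $\mathsf S$ are unrestricted. By routing, the theorem also excludes nonnegative models with several variables per node and interactions along walks of bounded length.

*Scope.* The constants $\delta$ and $c$ produced by the proof are very small, and the alphabets in $\mathcal U$ are large. The theorem concerns the family of all covers. It makes no claim about a particular subfamily, such as square lattices.

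### B. Consequences for the Bethe Free Energy Function

Consider a rule that assigns to every PD DE-NFG $\mathsf N$ a set $\mathcal B(\mathsf N)$ and a real function $F_{\mathsf N}$ on it. Call the rule *local* if, for every $M$-cover $\hat{\mathsf N}$, each $\beta\in\mathcal B(\mathsf N)$ has a lift $\hat\beta\in\mathcal B(\hat{\mathsf N})$ with $F_{\hat{\mathsf N}}(\hat\beta)=MF_{\mathsf N}(\beta)$. Any sum of node and edge terms, subject to constraints between each node and its edges, is local. One simply repeats $\beta$ on every sheet.

**Corollary 23.** No local rule satisfies $Z_{\mathrm B,\infty}(\mathsf N)=\exp(-\inf F_{\mathsf N})$ for all PD DE-NFGs.

*Proof.* For a local rule, the right-hand side obeys (4). By Theorem 13, the left-hand side does not. ∎

Thus a primal Bethe free energy function of the kind sought in [1] cannot give the graph-cover limit by minimization. SPA fixed points and their Bethe values also form a local rule. The conjecture of [1] therefore fails for at least one of $\mathsf N$ and $\mathsf N[\hat{\mathsf G}]$ in Theorem 13. The corollary does not exclude formulas of other kinds, such as min-max formulas.

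## VII. Conclusion and Open Problems

For PD DE-NFGs on connected graphs, two independent cycles are exactly what is needed for a sign problem that no S-NFG can remove on all covers. Several questions remain.

- **Double covers.** Our construction needs a rigid cover. We do not know whether (4) can fail for a double cover.
- **The cost of simulation.** Theorem 22 gives a linear lower bound on the alphabet size, whereas Proposition 10 uses very large alphabets. Does a polynomial size suffice for fixed $\delta$?
- **The size of the gap.** On a fixed graph, can $\delta$ be made arbitrarily large by enlarging the alphabets of the DE-NFG?
- **A characterization.** Which PD DE-NFGs are cover-equivalent to S-NFGs? Theorem 7 gives a sufficient condition, and (4) gives a necessary one.

## Appendix A: Proof of Theorem 7

*The S-NFG.* We use a holographic transform [20], in the spirit of the positive decomposition in [6]. Let $\mathcal H_e$ be the set of Hermitian matrices $H$ indexed by $\mathcal X_e$ such that $H(0,0)=1$, the other diagonal entries lie in $\{\pm1\}$, and the off-diagonal entries lie in $\{\pm1,\pm\mathrm i\}$. Then
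$$\frac1{|\mathcal H_e|}\sum_{H\in\mathcal H_e}H(\tilde x)\overline{H(\tilde y)}=[\tilde x=\tilde y].\tag{9}$$
Let edge $e$ carry a variable $H_e\in\mathcal H_e$. Put $H_{e,f}\triangleq H_e$ at one endpoint and $H_{e,f}\triangleq\overline{H_e}$ at the other. Define
$$f^+\big((H_e)_{e\in\partial f}\big)\triangleq\sum_{\tilde{\mathbf x}}\mathring f(\tilde{\mathbf x})\prod_{e\in\partial f}\frac{H_{e,f}(\tilde x_e)}{\sqrt{|\mathcal H_e|}}.$$
By (9), the NFG with these local functions is cover-equivalent to $\mathsf N$. Exchanging the two strands conjugates each summand, so $f^+$ is real. Moreover,
$$f^+\ge(1-L_f)\,\mathring f(\tilde{\mathbf 0})\prod_{e\in\partial f}|\mathcal H_e|^{-1/2}\ge0.$$
We thus obtain an S-NFG. If all $L_f<1$, its local functions are positive, and so $Z_{\mathrm B,K}$ converges.

*Lower bound.* Take $\beta_f\propto f^+$. The entries of $H_e$ other than $H_e(0,0)$ have mean zero, and $\mathring f$ vanishes at Hamming weight one. Hence every edge marginal of $\beta_f$ is uniform. Also, the values of $f^+$ sum to $\mathring f(\tilde{\mathbf 0})\prod_{e\in\partial f}|\mathcal H_e|^{1/2}$. It follows that $-F_{\mathrm B}(\beta)=\sum_f\log\mathring f(\tilde{\mathbf 0})$. Theorem 5 gives $Z_{\mathrm B,\infty}(\mathsf N)\ge\prod_f\mathring f(\tilde{\mathbf 0})$.

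*Upper bound.* Put $q_e\triangleq|\mathcal X_e|^2$. The matrix in (1) is the projection onto the symmetric subspace. By [16], it equals $\binom{K+q_e-1}K\int(\mathbf v\mathbf v^{\mathsf H})^{\otimes K}d\mathbf v$, where $\mathbf v$ is uniform on the unit sphere of $\mathbb C^{q_e}$. Therefore,
$$A_K(\mathsf N)\le\prod_e\binom{K+q_e-1}K\cdot\prod_f\max_{\|\mathbf v_e\|=1}\Big|\sum_{\tilde{\mathbf x}}\mathring f(\tilde{\mathbf x})\prod_{e\in\partial f}v_e(\tilde x_e)\Big|^K.$$
Put $c_e\triangleq|v_e(\tilde0)|$ and $s_e\triangleq(1-c_e^2)^{1/2}$. If $f$ has degree at least two, let $e\ne e'$ maximize $s_es_{e'}$ over $\partial f$. Every nonzero term other than the all-zero one has at least two arguments different from $\tilde0$. The inner sum therefore has modulus at most
$$\mathring f(\tilde{\mathbf 0})\,(c_ec_{e'}+L_fs_es_{e'})\le\mathring f(\tilde{\mathbf 0}).$$
If $f$ has degree one, only the all-zero term is present, and the same bound holds. Taking $K$-th roots completes the proof. ∎

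## Appendix B: Proofs of Propositions 9 and 10

Partition functions multiply over components, so it suffices to consider connected covers.

*Proposition 9.* A tree is its own only connected cover, and singleton alphabets suffice. For one cycle we follow [8]. Cut an edge of the cycle and sum over all other variables. This gives a transfer matrix $\mathbf T$, and the connected $L$-cover has partition function $\operatorname{tr}\mathbf T^L$. These traces are positive by Lemma 4.

The matrix $\mathbf T$ represents a completely positive map. Its Choi matrix is PD, because it is monotone in each $\mathbf C_f$ and is a positive multiple of $\mathbf I$ when all $\mathbf C_f=\mathbf I$. The map thus sends nonzero PSD matrices to PD matrices. By the Perron–Frobenius theorem [17], its spectral radius is a simple eigenvalue that exceeds all other eigenvalues in modulus.

The Boyle–Handelman theorem [7] states that a list of nonzero complex numbers with such a dominant element, and with all power sums positive, is the nonzero spectrum of a nonnegative matrix. Place this matrix at one node of the cycle and identity matrices at the others. Give the edges off the cycle singleton alphabets, and the nodes off the cycle the value one. ∎

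*Proposition 10.* The argument uses the usual triangularity of homomorphism counts [18]. List the connected covers $\mathsf H_1,\mathsf H_2,\dots$ of degree at most $K$, up to isomorphism, with degrees $L_1\le L_2\le\cdots$. Let $N_{ij}$ count the covering maps $\mathsf H_i\to\mathsf H_j$ over $\mathsf G$. Then $N_{jj}>0$, and $N_{ij}=0$ if $i\ne j$ and $L_i\le L_j$.

Give $\mathsf H_j$ singleton alphabets and local functions equal to one, and fold it onto $\mathsf G$. Multiply one local function of the result by $t>0$. This S-NFG has partition function $t^{L_i}N_{ij}$ on $\mathsf H_i$. Partition functions on connected covers add under direct sums, formed by taking disjoint unions of alphabets.

Suppose that a direct sum matches the targets $Z(\mathsf N[\mathsf H_i])$ for $i<j$ and is strictly below them for $i\ge j$. The empty sum does this for $j=1$, since the targets are positive. Add $a$ copies of the $j$-th S-NFG, with $t$ chosen so that $at^{L_j}N_{jj}$ equals the deficit on $\mathsf H_j$. The other covers of degree at most $L_j$ are unaffected. On a cover of larger degree, the addition $at^{L_i}N_{ij}$ tends to zero as $a\to\infty$. A large $a$ completes the induction step. ∎

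## Appendix C: Proof of Lemma 16

**Lemma 24** ([15])**.** Let $X$ be a real function of $J$ independent uniform permutations of $[K]$. Suppose that interchanging two values of one permutation changes $X$ by at most $c$. Then
$$\mathbb Ee^X\le\exp\big(\mathbb EX+JKc^2/2\big).$$

*Proof.* Reveal the $JK$ values one at a time. The completions of two different choices of the next value correspond to each other by one interchange. Hence the increments of the Doob martingale are bounded by $c$. Apply Hoeffding's lemma to each increment. ∎

For complex $\zeta$, we have $|1+\zeta|^2=1+2\operatorname{Re}\zeta+|\zeta|^2\le\exp(2\operatorname{Re}\zeta+|\zeta|^2)$. For $|s|\le2$ and $\mathbf z$ in the unit polydisc, this gives
$$|w_s(\mathbf z)|\le\exp\Big(\frac{2B^2}d+\frac1d\sum_b\operatorname{Re}\big(s\Psi(\mathbf z_b)\big)\Big).\tag{10}$$

Consider the single-strand NFG on $\mathsf D$ with local functions $\mathbf u$ and $\mathbf w_s$. On the $K$-cover given by $\boldsymbol\sigma$, its partition function is
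$$Z_{\boldsymbol\sigma}(s)=2^{-K}\int_{[-1,1]^K}\prod_{v=1}^Kw_s\big((z_{\sigma_e(v)})_e\big)\,dz_1\cdots dz_K.$$
The mean $Q(s)\triangleq\mathbb E_{\boldsymbol\sigma}Z_{\boldsymbol\sigma}(s)$ is a polynomial with $Q(0)=1$.

*An upper bound on the unit circle.* Let $|s|=1$. Fix $z_1,\dots,z_K$, with average $y$, and define
$$X\triangleq\frac1d\sum_{v,b}\operatorname{Re}\Big(s\Psi\big((z_{\sigma_{(b,j,l)}(v)})_{j,l}\big)\Big).$$
The arguments of each $\Psi$ come from different permutations, so they are independent, and each has mean $y$. Since $\Psi$ is multi-affine,
$$\mathbb EX=K\operatorname{Re}\big(s\Phi(y,\dots,y)\big)=0.$$
An interchange affects two summands, so Lemma 24 applies with $J=dM\ell$ and $c=4B/d$. Together with (10), it yields
$$|Q(s)|\le\exp\Big(\frac{(2+8M\ell)B^2K}d\Big)\le e^{\epsilon K},\qquad\epsilon\triangleq\frac{9M\ell B^2}d.$$

*A lower bound on an arc.* By Jensen's formula, the mean of $\log|Q|$ over the unit circle is at least $\log|Q(0)|=0$. The arc $|\arg s|\le1/(2B)$ makes up a fraction $1/(2\pi B)$ of the circle. Hence some $s_*$ on this arc satisfies
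$$|Q(s_*)|\ge e^{-2\pi B\epsilon K}\ge e^{-K/2},$$
where we used $d\ge120M\ell B^3>36\pi M\ell B^3$.

*Comparison with $\mathsf N_0$.* For every vector $\boldsymbol\xi$, the function $s\mapsto|\boldsymbol\xi^{\mathsf H}\mathbf w_s|^2$ is subharmonic. Since $|s_*-1|\le1/(2B)$, the Poisson kernel of the circle $|s-1|=1/B$ at $s_*$ is at most $3$. Therefore $\mathbf w_{s_*}\mathbf w_{s_*}^{\mathsf H}\preceq\mathbf C_{f_2}$, and
$$A_K(\mathsf N_0)\overset{(a)}{\ge}\mathbb E|Z_{\boldsymbol\sigma}(s_*)|^2\overset{(b)}{\ge}|Q(s_*)|^2\ge e^{-K}.$$
Step $(a)$ follows from Lemma 4, because the DE-NFG with Choi matrices $\mathbf u\mathbf u^{\mathsf H}$ and $\mathbf w_{s_*}\mathbf w_{s_*}^{\mathsf H}$ has partition function $|Z_{\boldsymbol\sigma}(s_*)|^2$ on the cover. Step $(b)$ is the Cauchy–Schwarz inequality. ∎

## Appendix D: Proof of Lemma 18

*Existence of the weights.* For $m\ge2$, use Gauss–Legendre quadrature with $n$ nodes. For $m=1$, Cauchy's theorem and the bound $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$ give
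$$\frac12\int_{-1}^1z^a\,dz=\frac12\int_0^\pi(-\mathrm ie^{\mathrm i\phi})\,e^{\mathrm ia\phi}\,d\phi,\qquad\frac12\int_0^\pi e^{-\tau\sin\phi}\,d\phi\le\frac\pi{2\tau}.$$
By Carathéodory's theorem, the measure $d\phi/2$ can be replaced by finitely many nonnegative point masses without changing these finitely many integrals. If the mass at $\phi$ is $\kappa$, put $\nu_1(e^{\mathrm i\phi})\triangleq-\mathrm ie^{\mathrm i\phi}\kappa$. This gives (7). Points of weight zero can be added if needed.

*The bound.* A $K$-cover of $\hat{\mathsf D}$ is given by $nM$ permutations. A configuration of $|\mathsf R|$ with nonzero weight assigns a pair $(z_{m,v},z'_{m,v})\in\mathcal Y_m^2$ to the $v$-th copy of $(f_1,m)$. Fix these pairs. Let $y_m$ and $y_m'$ be their averages over $v$. Both $(y_m)_m$ and $(y'_m)_m$ satisfy the hypotheses of (6).

For $|s-1|=1/B$, we have $|s|\le2$ and $\operatorname{Re}(s\Psi)\le\operatorname{Re}\Psi+1$. Using (10) and $3e^{2+4B^2/d}\le e^4$, we get
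$$|h_{2,m}(\mathbf z,\mathbf z')|\le\exp\Big(4+\frac1d\sum_b\operatorname{Re}\big(\Psi(\mathbf z_b)+\Psi(\mathbf z_b')\big)\Big).$$
The product over all $MK$ copies of $f_2$ is thus at most $e^{4MK+X}$, where $X$ is the sum of the $\Psi$-terms.

At a copy of $(f_2,m)$, the arguments of each $\Psi$ are independent. The one with index $(j,l)$ has mean $y_{\gamma_j(m)}$, or $y'_{\gamma_j(m)}$ in the second strand. Hence (6) gives
$$\mathbb EX\le K\big(2-\tau\operatorname{Im}y_1-\tau\operatorname{Im}y_1'\big).$$
Lemma 24 applies with $J=dM^2\ell$ and $c=8B/d$, and $JKc^2/2=32M^2\ell B^2K/d\le MK$. Therefore,
$$\begin{aligned}A_K(|\mathsf R|)&\le e^{(5M+2)K}\sum_{(z_{m,v}),(z'_{m,v})}\ \prod_{m,v}|\nu_m(z_{m,v})|\,|\nu_m(z'_{m,v})|\prod_ve^{-\tau\operatorname{Im}z_{1,v}-\tau\operatorname{Im}z'_{1,v}}\\&\overset{(a)}{\le}e^{(5M+2)K}\Big(\frac\pi{2\tau}\Big)^{2K}.\end{aligned}$$
Step $(a)$ uses (7) for $m=1$, and $\sum_z|\nu_m(z)|=1$ for $m\ge2$. Since $\pi^2/4<e$, the lemma follows. ∎

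## Appendix E: Proofs of Lemmas 20 and 21

*Lemma 20.* We first consider routing. On a cover of $\mathsf G'$, the equality indicators identify all copies of a variable along each lifted walk. The routed NFG therefore has the partition function of the cover of $\mathsf D$ whose permutations are the monodromies of the $\omega_e$.

The monodromy of a random $K$-cover of $\mathsf G'$ is uniform over all actions of $\Pi(\mathsf G')$ on $[K]$. Since the $\omega_e$ belong to a free basis, their monodromies are independent and uniform.

Similarly, view a random $K$-cover of $\hat{\mathsf G}'$ as a cover of $\mathsf G'$. Its monodromy is uniform over the actions on $[M]\times[K]$ that induce the given action on $[M]$. The monodromies of the $\omega_e$ are then independent uniform lifts of the $\gamma_e$, and so they define a uniformly random $K$-cover of $\hat{\mathsf D}$. Thus routing changes neither $A_K(\mathsf N_0)$ nor $A_K(|\mathsf R|)$.

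Next, let $\mathsf N''$ be obtained by folding an NFG $\mathsf N'$ from $\mathsf G'$ onto $\mathsf G$. In a nonzero term on a $K$-cover $\tilde{\mathsf G}$, the labels define a covering map $\tilde{\mathsf G}\to\mathsf G'$. Since $\mathsf G'$ is connected, all fibers of this map have the same size $L=K/k$. In particular, $A_K(\mathsf N'')=0$ unless $k\mid K$.

For each node of $\mathsf G$, there are $R_K\triangleq K!/(L!)^k$ ways to assign its $K$ copies to its $k$ lifts in equal numbers. The permutation of each edge respects these assignments with probability $1/R_K$. Conditioned on this, $\tilde{\mathsf G}$ is a uniformly random $L$-cover of $\mathsf G'$. Hence
$$A_K(\mathsf N'')=R_K^{\,|\mathcal F|-|\mathcal E|}A_L(\mathsf N')=R_K^{\,1-r}A_L(\mathsf N').$$
For folding from $\hat{\mathsf G}'$ onto $\hat{\mathsf G}$, the exponent is $M(1-r)$. Since $R_K^{1/K}\to k$, both claims follow, the first with the help of Lemma 16. ∎

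*Lemma 21.* Fix a cover $\tilde{\mathsf G}$ of $\hat{\mathsf G}$. Expanding the sum at every node gives
$$Z\big(\mathsf N_*[\tilde{\mathsf G}]+\eta\mathbf I\big)=\sum_{\mathcal A}\eta^{|\mathcal A|}Z_{\mathcal A}.$$
Here $\mathcal A$ ranges over the sets of nodes of $\tilde{\mathsf G}$, and $Z_{\mathcal A}$ is the partition function with identity Choi matrices at the nodes of $\mathcal A$.

Fix $\mathcal A$. In every nonzero term, the two strands of each edge have the same label. Fix the labels, consistently at all nodes outside $\mathcal A$. Each edge then carries a known tuple of copies of variables of $\hat{\mathsf D}$. A node in $\mathcal A$ contributes one factor $\iota(x,x')\triangleq[x=x']$ for every copy on every incident edge.

The equality indicators at the other nodes join the copies into *wires*. A wire consists of consecutive steps of one walk, so it cannot close on itself. It starts at a copy of $f_2$ or at a node of $\mathcal A$. It ends at a copy of $f_1$ or at a node of $\mathcal A$.

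At the end of each wire, factor out the matrix $\boldsymbol\Lambda$ that belongs to it. For $f_1$ this is possible by (8). For $\iota$ it is possible because $\boldsymbol\Lambda$ has full row rank, so that $\iota=\boldsymbol\Lambda\iota'$ for a fixed vector $\iota'$. Absorb $\boldsymbol\Lambda$ at the start of the wire. By (8), this turns $f_2$ into $h_{2,m}$. It turns $\iota$ into $\boldsymbol\Lambda^{\mathsf T}\iota$.

Now sum over the labels. We find that $Z_{\mathcal A}$ is the partition function on $\tilde{\mathsf G}$ of the routed and folded version of $\mathsf R$, with modified local functions at the nodes of $\mathcal A$. Each value of a modified function is a product of boundedly many entries of the fixed vectors $\iota'$ and $\boldsymbol\Lambda^{\mathsf T}\iota$. Its modulus is therefore at most a constant $C$ that does not depend on $\tilde{\mathsf G}$, $\mathcal A$, or $\eta$.

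Taking absolute values and summing over $\mathcal A$ gives
$$Z\big(\mathsf N_*[\tilde{\mathsf G}]+\eta\mathbf I\big)\le Z\big(\mathsf S_*[\tilde{\mathsf G}]+C\eta\big).$$
Average over $K$-covers, let $K\to\infty$, and apply (2). For $\mathsf N_0[\hat{\mathsf D}]$ and $|\mathsf R|$, the same argument applies with no labels and with every wire a single edge. ∎
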